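# Optimal Control of Pull Flow Shops with Arbitrary Holding Costs and Time-Varying Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fluid model of a single-product flow shop with $L$ machines, unlimited buffers, and linear holding and shortfall costs. Perkins and Kumar reduced its optimal control to a set of quadratic programs when the demand rate is constant and the holding costs do not decrease along the route. We remove both restrictions. The holding costs may be any non-negative numbers. The demand rate may be any piecewise constant function with $K$ changes whose final value is positive and below every machine's capacity.

We decompose the line into nested "hills" of expensive buffers, and show that the cost of each hill can be computed from its output alone. The control problem is then equivalent to one convex quadratic minimum-cost flow problem with $O(L^2(L+K))$ arcs. Hence an exactly optimal control can be computed in strongly polynomial time. For constant demand, some optimal control has one deferral time for each hill, and at most $7L+4$ switching times in all.

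The algorithm also applies to push lines with piecewise constant arrival rates that end below capacity.

## 1 Introduction

Fluid models replace the sequencing of individual parts by the choice of production rates. The resulting control problems are separated continuous linear programs. They can be solved by the methods of Luo and Bertsimas [2] and Weiss [3], for which no polynomial bound is known. Fleischer and Sethuraman [4] give approximation schemes for fluid networks, and point out that piecewise constant optimal solutions were not known to have polynomial size. Exact and efficient solutions have come from special structure. An example is the algorithm of Weiss [5] for draining a two-station re-entrant line with minimum total inventory.

For pull systems, the result closest to ours is that of Perkins and Kumar [1]. They treat a flow shop with constant demand and non-decreasing holding costs. They divide it into sections, each headed by a bottleneck, and show that each head machine waits for a "deferral time" before it starts. Their Theorem 5 obtains these times from up to $L$ quadratic programs, without a bound on the running time. They leave unrestricted holding costs as an open problem.

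Each of their two assumptions shapes the solution. If a buffer is followed by a cheaper one, it can pay to move material long before it is needed, and a machine may start, stop and start again. If demand varies, it can pay to build stock ahead of a peak, and a shortfall may recur.

In this paper we allow arbitrary non-negative holding costs, and piecewise constant demand which may exceed capacity before settling at a positive rate below it. Theorem 2 reduces this problem to a single convex quadratic flow problem, and solves it exactly in strongly polynomial time. The number of operations depends only on the number of machines and the number of demand changes. For constant demand, Theorem 1 extends the deferral time structure to arbitrary costs, with a linear bound on the number of switches.

Our decomposition follows the costs, whereas that of [1] follows the capacities. We write the holding cost as a positive combination of the contents of nested groups of buffers, called hills. The output of a hill gives a lower bound on its content, and we show that all these bounds can be met at once. We then describe each machine by finitely many supporting lines. The cost becomes a sum of convex functions of differences of their intercepts. The model, the cumulative production curves and the notion of a deferral time are taken from [1]. Slicing a cost by thresholds and the duality between flows and potentials are standard. The flow problem is solved by the algorithm of Végh [6].

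We also extend the algorithm to push lines with piecewise constant arrivals (Theorem 3). Push models are studied by optimal control methods in Avram, Bertsimas and Ricard [7], and fluid tandem networks are the subject of a report by Avram, Bertsimas and Sethuraman [8]. We have not been able to consult that report. We therefore claim no priority for solving the push line with a constant arrival rate, or with no arrivals.

## 2 System Description

There are machines $M_0,\dots,M_{L-1}$ with capacities $\mu_k>0$. Machine $M_k$ draws from buffer $b_k$ and delivers to $b_{k+1}$. The supply in $b_0$ is unlimited and free. Put $m:=\min_k\mu_k$.

The demand rate $d(t)\ge0$ is piecewise constant, and changes only at times $t_1<\dots<t_K$; we put $t_0:=0$. Its value $d$ on $[t_K,\infty)$ satisfies $0<d<m$. The earlier values are unrestricted.

A control is a measurable function $u$ with $0\le u_k\le\mu_k$. Starting from a given $x(0)$, the buffer levels obey
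$$\dot x_i=u_{i-1}-u_i\quad(1\le i<L),\qquad \dot x_L=u_{L-1}-d(t).$$
The control is feasible if $x_i(t)\ge0$ for $1\le i<L$ and all $t$. (The further condition in [1], that $u_i\le u_{i-1}$ when $x_i=0$, then holds almost everywhere.) Its cost is
$$J(u)=\int_0^\infty\Big[\sum_{i=1}^{L-1}c_ix_i+c_L^+x_L^++c_L^-x_L^-\Big]dt .$$
All cost coefficients are non-negative, and no ordering among them is assumed. We write $c_L:=c_L^+$.

It is convenient to add a machine $M_L$ which ships finished goods, with capacity $\mu_L:=\max\{\mu_{L-1},\max_t d(t)\}$. Define the initial stock downstream of $M_k$, and the cumulative demand, by
$$a_k:=\sum_{i=k+1}^{L-1}x_i(0)+x_L^+(0)\quad(k<L),\qquad a_L:=0,\qquad D(t):=x_L^-(0)+\int_0^td(v)\,dv .$$
Also put
$$T:=t_K+1+\frac{D(t_K)}{m-d}+\frac{a_0}{d},\qquad Z:=D(T)>a_0 .$$

A *plan* is a family $Y=(Y_0,\dots,Y_L)$ of functions on $[0,T]$ such that:

(i) $Y_k$ is non-decreasing and $\mu_k$-Lipschitz, with $Y_k(0)=a_k$ and $Y_k(T)=Z$;

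(ii) $Y_0\ge Y_1\ge\dots\ge Y_L$, and $Y_L\le D$.

Its cost is
$$C(Y):=\int_0^T\Big[\sum_{i=1}^Lc_i(Y_{i-1}-Y_i)+c_L^-(D-Y_L)\Big]dt .$$
The *control of the plan* is $u_k=\dot Y_k$ on $[0,T]$, and $u_k=d$ afterwards. The first lemma shows that it is enough to study plans.

**Lemma 1** *The control $u$ of a plan $Y$ is feasible, and $J(u)\le C(Y)$. For every feasible control $u$ there is a plan $Y$ with $C(Y)\le J(u)$.*

**Proof:** Under the control of a plan, $x_i=Y_{i-1}-Y_i$ for $i<L$, and $x_L=Y_{L-1}-D$. Thus $x_L^+\le Y_{L-1}-Y_L$ and $x_L^-\le D-Y_L$. All levels are zero from time $T$ on. This proves the first statement.

Given a feasible $u$, put $Y_k(t):=a_k+\int_0^tu_k$ for $k<L$, and $Y_L:=\min\{Y_{L-1},D\}$. These functions satisfy (i) and (ii), except possibly $Y_k(T)=Z$, and $C(Y)\le J(u)$.

Let $\Lambda(t):=(Z-m(T-t))^+$. The choice of $T$ gives $Z\le m(T-t_K)$, so $\Lambda=0$ on $[0,t_K]$. Since $d<m$, it follows that $\Lambda\le D$ on $[0,T]$. Replace each $Y_k$ by $\min\{Z,\max\{Y_k,\Lambda\}\}$. The result is a plan. No difference $Y_{i-1}-Y_i$ has increased, and $Y_L$ has not decreased. □

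The plans form a non-empty set which is compact under uniform convergence. Hence $C$ has a minimizer, and its control is optimal.

## 3 The Hills

Put $c_0:=c_{L+1}:=0$. For $0\le l<r\le L$, call the set of machines $H=\{l,\dots,r\}$ a *hill* if
$$w_H:=\min_{l<i\le r}c_i-\max\{c_l,c_{r+1}\}>0 .$$
Its buffers are $b_{l+1},\dots,b_r$, its *entry* is $l=l(H)$, and its *exit* is $r=r(H)$. Its bottleneck rate is $m_H:=\min_{k\in H}\mu_k$. We say that $H$ *covers* $k$ if $l\le k<r$. When the costs are non-decreasing, every hill has exit $L$.

**Lemma 2** *There are at most $L$ hills, and any two are nested or disjoint. For every plan,*
$$C(Y)=\sum_Hw_H\int_0^T(Y_l-Y_r)\,dt+c_L^-\int_0^T(D-Y_L)\,dt. \tag{1}$$

**Proof:** For $\theta\ge0$, consider the maximal runs of consecutive buffers with $c_i>\theta$. These are the buffer sets of hills, and $H$ occurs for an interval of values of $\theta$ of length $w_H$. Integrating over $\theta$ gives (1).

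A run at a higher level lies within a run at any lower level. Two runs at the same level are separated by a buffer, and so share no machine. Finally, a hill is determined by any one of its cheapest buffers. □

Given the output $Y_r$ of a hill, its bottleneck limits how late material can enter it. Define
$$N_H[Y](t):=\max\Big\{a_l,\ \max_{t\le v\le T}\big[Y_r(v)-m_H(v-t)\big]\Big\}. \tag{2}$$
We omit the argument $Y$ when it is clear.

**Lemma 3** *The function $N_H$ is non-decreasing and $m_H$-Lipschitz, and $Y_r\le N_H\le Y_l$. In particular, $N_H(0)=a_l$ and $N_H(T)=Z$.*

**Proof:** Since $Y_r$ is non-decreasing, the inner maximum in (2) equals the maximum of $Y_r(v)-m_H(v-t)^+$ over all $v\in[0,T]$. Each of these functions of $t$ is non-decreasing and $m_H$-Lipschitz. Taking $v=t$ gives $N_H\ge Y_r$.

Choose $k\in H$ with $\mu_k=m_H$. For $v\ge t$,
$$Y_l(t)\ge Y_k(t)\ge Y_k(v)-m_H(v-t)\ge Y_r(v)-m_H(v-t).$$
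Also $Y_l\ge a_l$. □

By (1), the *relaxed cost*
$$R(Y):=\sum_Hw_H\int_0^T(N_H-Y_r)\,dt+c_L^-\int_0^T(D-Y_L)\,dt$$
is at most $C(Y)$. It charges each hill as though its entry could be chosen without regard to the other hills. The next lemma shows that a single plan achieves all of these charges.

**Lemma 4** *For a plan $Y$, define*
$$\hat Y_k:=\min\big\{Y_k,\ \min_{H\text{ covers }k}N_H[Y]\big\}. \tag{3}$$
*Then $\hat Y$ is a plan, and $C(\hat Y)\le R(Y)$.*

**Proof:** If $H$ covers $k$, then $m_H\le\mu_k$ and $a_{l(H)}\ge a_k$. So Lemma 3 gives property (i).

We next check that every function in the minimum (3) is at least $\hat Y_{k+1}$. This is clear for $Y_k$, and for $N_H$ when $H$ also covers $k+1$. Otherwise $r(H)=k+1$, and $N_H\ge Y_{k+1}$. No hill covers $L$, so $\hat Y_L=Y_L$. Hence (ii) holds.

Fix a hill $H$ and a time. We claim that
$$\hat Y_l-\hat Y_r\le N_H-Y_r .$$
If $\hat Y_r=Y_r$, this follows from $\hat Y_l\le N_H$. Otherwise $\hat Y_r=N_G$ for some hill $G$ which covers $r$. This hill meets $H$ and extends beyond it, so it contains $H$ and covers $l$. Then $\hat Y_l\le N_G=\hat Y_r$, and the left side is zero. The claim and (1) give the result. □

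Thus $\min R=\min C$. If $Y$ minimizes $R$, then $\hat Y$ is an optimal plan. Moreover $R(\hat Y)=C(\hat Y)$, so Lemma 3 and $w_H>0$ give
$$\hat Y_l=N_H[\hat Y]\quad\text{for every hill }H. \tag{4}$$

## 4 The Deferral Times for the Hills: The Case of Constant Demand

In this section $K=0$. We first show that the output curves in the relaxed problem may be taken to be concave, and to be made of few lines.

Given a plan $Y$, define the lines
$$g_k(t):=a_k+\mu_kt,\qquad g_H(t):=m_Ht+\max_{0\le v\le T}\,[Y_{r(H)}(v)-m_Hv].$$
Let $E_{-1}:=Z$. Recursively, let $E_k$ be the minimum of $E_{k-1}$, of $g_k$, and of all $g_H$ with $r(H)=k$. For $k=L$, also include the line $D$ in the minimum.

**Lemma 5** *The family $E=(E_0,\dots,E_L)$ is a plan, and $R(E)\le R(Y)$.*

**Proof:** By induction, $E_k\ge Y_k$. Thus $E_k(0)=a_k$ and $E_k(T)=Z$. The function $E_k$ is concave and non-decreasing. It lies below $g_k$, with equality at time $0$, so its slope is at most $\mu_k$. Property (ii) holds by construction.

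Fix $H$, and let $v$ attain the maximum defining $g_H$. Then $Y_r\le E_r\le g_H$, with equality throughout at $v$. For $t\le v$, both $N_H[E]$ and $N_H[Y]$ equal $\max\{a_l,g_H\}$. For $t\ge v$, the slope of $E_r$ is at most $m_H$, and so
$$N_H[E]-E_r=(a_l-E_r)^+\le(a_l-Y_r)^+\le N_H[Y]-Y_r .$$
Hence no integrand of $R$ has increased. □

We can now give the form of an optimal control.

**Theorem 1** *Suppose the demand rate is a constant $d\in(0,m)$, and the costs are arbitrary non-negative numbers. There is an optimal control with the following properties.*

*(a) Each hill $H$ has a deferral time $S_H\ge 0$ and a clearing time $T_H\ge S_H$. Its entry machine is idle on $[0,S_H)$, and works at rate $m_H$ on $[S_H,T_H)$. From time $T_H$ on, the buffers of $H$ hold no material.*

*(b) The control is piecewise constant, with rates in $\{0,d,\mu_0,\dots,\mu_{L-1}\}$. There are at most $7L+4$ times at which any rate changes.*

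**Proof:** Let $Y$ minimize $R$, form $E$ as above, and put $X:=\hat E$. By Lemmas 4 and 5, $X$ is an optimal plan and satisfies (4).

*Machines which are not entries.* Suppose $k$ is not the entry of any hill. If no hill covers $k$, then $X_k=E_k$, and we put $v_k:=T$. Otherwise, let $P$ be the smallest hill which covers $k$, and let $j:=l(P)<k$. Every hill $G$ covering $k$ also covers $j$, so $N_G[E]\ge X_j$. Since $X_k\le X_j$, (3) gives $X_k=\min\{E_k,X_j\}$.

Write $E_k=\min\{E_{j-1},A\}$, where $A$ is the minimum of the lines introduced at steps $j,\dots,k$. A hill with exit in $\{j,\dots,k\}$ is contained in $P$, by Lemma 2. Hence all these lines have slope at least $m_P$. By (4), $X_j$ is $m_P$-Lipschitz, so $A-X_j$ is non-decreasing. Also $X_j\le E_{j-1}$. Therefore there is a time $v_k$ such that
$$X_k=E_k\ \text{ on }[0,v_k),\qquad X_k=X_{l(P)}\ \text{ on }[v_k,T]. \tag{5}$$

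*Entries.* Let $H$ be a hill. Its exit $r$ is not an entry, because $c_r>c_{r+1}$. So $X_r$ is concave up to $v_r$. If $v_r<T$, its slope afterwards is at most $m_P\le m_H$, where $P\supsetneq H$ is the hill in (5). Hence $X_r(t)-m_Ht$ is non-decreasing up to some time $t^*$, and non-increasing afterwards. By (2) and (4),
$$X_l(t)=\begin{cases}\max\{a_l,\ X_r(t^*)-m_H(t^*-t)\}& t\le t^*,\\ \max\{a_l,\ X_r(t)\}& t\ge t^*.\end{cases}$$
If $X_r(t^*)\ge a_l$, put $T_H:=t^*$ and $S_H:=t^*-(X_r(t^*)-a_l)/m_H$. Here $S_H\ge0$, because $X_l(0)=a_l$. Otherwise, let $S_H=T_H$ be the first time at which $X_r=a_l$. In both cases $X_l=X_r$ on $[T_H,T]$, and (a) follows.

*Counting the switches.* The $E_k$ arise from the constant $Z$ by taking successive minima with at most $2L+2$ lines. Each line adds at most two corners to a concave function. So the $E_k$ have at most $4L+4$ corner times in total.

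For an entry $l$, take the largest hill $H$ with that entry. Any corner of $X_l$ is at $S_H$, at $T_H$, or at a corner of $X_{r(H)}$. For any other machine $k$, any corner of $X_k$ is at a corner of $E_k$, at $v_k$, or at a corner of $X_{l(P)}$. Following these references leads to strictly larger hills, so the process ends. It also shows that each $X_k$ is piecewise linear, with the slopes listed in (b).

There are at most $2L$ times $S_H,T_H$. There are at most $L-1$ times $v_k<T$, since these require $0<k<L$. Including $T$ itself, the total is at most $7L+4$. □

In the controls of [1, Theorem 4], a machine that has started never stops. The next example shows a different behavior.

**Example 1** *An optimal control in which a machine stops and restarts.*

Take $L=3$, $(\mu_0,\mu_1,\mu_2)=(2,2,3)$, $d=1$, $c_1=20$, $c_2=c_3^+=10$, $c_3^-=20$, and $x(0)=(4,51,-110)$. The hills are $\{0,1\}$ and $\{0,1,2,3\}$, each with weight $10$.

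The first hill costs at least $40$, since $b_1$ cannot be drained faster than at rate $2$. The remaining cost is that of the two-machine line obtained by deleting $M_1$ and merging $b_1$ with $b_2$. This line is Example 2 of [1], whose optimal cost is $72{,}875$.

Both bounds are attained by the following control. Machine $M_0$ works at rate $2$ on $[5,65)$. Machine $M_1$ works at rate $2$ on $[0,2)$ and on $[5,65)$. Machine $M_2$ works at rate $3$ on $[0,45)$, and at rate $2$ on $[45,65)$. The machines are otherwise idle before time $65$, and work at rate $1$ afterwards. The optimal cost is thus $72{,}915$. □

## 5 Passage Times

We return to general $K$. Label the material by $z\in(0,Z]$, in order of shipment. Put $p_k:=1/\mu_k$ and $p_H:=1/m_H$. Define the passage times and due dates
$$\tau_k(z):=\min\{t:Y_k(t)\ge z\},\qquad \delta(z):=\min\{t\ge 0:D(t)\ge z\}.$$
The functions $\tau_k$ are left-continuous, and satisfy:

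(P1) $0\le\tau_k\le T$; $\tau_k=0$ on $(0,a_k]$; and $\tau_k(z)-p_kz$ is non-decreasing on $(a_k,Z]$.

(P2) $\tau_0\le\dots\le\tau_L$, and $\tau_L\ge\delta$.

Conversely, left-continuous functions satisfying (P1) and (P2) are the passage times of the plan $Y_k(t):=\max\{z\in[0,Z]:\tau_k(z)\le t\}$, where $\tau_k(0):=0$.

**Lemma 6** *For each hill $H$, let $\sigma_H(z):=0$ for $z\le a_l$, and*
$$\sigma_H(z):=\min_{z\le z'\le Z}\big[\tau_r(z')-p_H(z'-z)\big]\quad\text{for }z>a_l .$$
*Then*
$$R(Y)=\sum_Hw_H\int_0^Z(\tau_r-\sigma_H)\,dz+c_L^-\int_0^Z(\tau_L-\delta)\,dz. \tag{6}$$

**Proof:** The minimum is attained, since $\tau_r$ is lower semicontinuous. Let $z>a_l$. Then $N_H(t)\ge z$ if and only if $Y_r(v)\ge z+m_H(v-t)$ for some $v\in[t,T]$. This holds if and only if $\tau_r(z')\le t+p_H(z'-z)$ for some $z'\in[z,Z]$. (In one direction take $z'=z+m_H(v-t)$, and in the other take $v=\max\{t,\tau_r(z')\}$.)

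Thus $\sigma_H(z)$ is the first time at which $N_H\ge z$, and this is also true for $z\le a_l$. Each integral in $R$ is the area between two curves, and (6) computes the same areas by integrating over $z$. □

We shall use two elementary facts. First, any numbers $h_1,\dots,h_j$ satisfy
$$\max_ih_i\le h_1+\sum_{i<j}(h_{i+1}-h_i)^+,\qquad \max_ih_i\le h_j+\sum_{i<j}(h_i-h_{i+1})^+. \tag{7}$$
Both are equalities if the sequence is unimodal, that is, non-decreasing and then non-increasing.

Second, a bounded function $\psi$ on an interval has, for each slope $s$, the *supporting line*
$$y\mapsto sy+\inf_{y'}\,[\psi(y')-sy'].$$
It is the highest line of slope $s$ below $\psi$. At any fixed $y$, its value is concave in $s$. So (7) holds with equality for supporting lines listed in order of slope.

## 6 Optimal Control Through One Quadratic Flow Problem

Let $0=z_0<\dots<z_n=Z$ be the distinct numbers among $a_0,\dots,a_L$, $D(t_0),\dots,D(t_K)$ and $Z$. Then $n\le L+K+2$. *Cell* $q$ is the interval $(z_{q-1},z_q]$. Its length is $\Delta_q$, and on it we use the coordinate $y:=z-z_{q-1}$.

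On cell $q$ the due date is affine, say $\delta=\delta_q+e_qy$. Let $\mathcal S_q:=\{e_q,p_0,\dots,p_L\}$. For $s\in\mathcal S_q$, let $s'$ denote the next larger element. Sums involving $s'$ omit the largest element.

Machine $k$ is *active* in cell $q$ if $a_k\le z_{q-1}$. In that case it is active in all later cells, and so is every machine downstream of it. A hill is *open* in cell $q$ if its entry is active.

The variables of our program are the intercepts of the following lines on cell $q$:
$$\begin{aligned}
B^k_s(y)&=\beta_{k,q,s}+sy &&\text{for $k$ active and } s\in\mathcal S_q,\\
F^H(y)&=f_{H,q}+p_Hy &&\text{for $H$ open},\\
\Gamma^H_s(y)&=\gamma_{H,q,s}+sy &&\text{for $H$ open and } s\in\mathcal S_q,\ s\ge p_H .
\end{aligned}$$
The lines $B^k_s$ describe $\tau_k$. The line $F^H$ records how early material must enter $H$ on account of later cells. The lines $\Gamma^H_s$ describe the maximum of $F^H$ and the steep lines of the exit machine.

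With the convention $\beta_{k,n+1,s}=f_{H,n+1}=T$, we impose the following constraints whenever their variables are defined:
$$\beta_{k,q,s}\le\beta_{k+1,q,s},\qquad \beta_{L,q,e_q}\ge\delta_q, \tag{8}$$
$$\beta_{k,q,p_k}\ge0,\qquad \beta_{k,q,s}\le\beta_{k,q,p_k}\quad(s<p_k), \tag{9}$$
$$\beta_{k,q,s}+s\Delta_q\le\beta_{k,q+1,p_k}, \tag{10}$$
$$f_{H,q}+p_H\Delta_q\le\min\{f_{H,q+1},\ \beta_{r(H),q+1,p_H}\}, \tag{11}$$
$$\gamma_{H,q,s}\ge\beta_{r(H),q,s},\qquad \gamma_{H,q,p_H}\ge f_{H,q}. \tag{12}$$

On cell $q$, let $W_k:=0$ if $k$ is not active. If it is active, let
$$W_k:=B^k_{\min\mathcal S_q}+\sum_s(B^k_{s'}-B^k_s)^+ .$$
Let $V_H:=W_{r(H)}$ if $H$ is not open. If it is open, write $p=p_H$ and $r=r(H)$, and let
$$V_H:=\sum_{s<p}(B^r_s-B^r_{s'})^++(\Gamma^H_p-F^H)+\sum_{s\ge p}(\Gamma^H_{s'}-\Gamma^H_s)^+. \tag{13}$$
The objective is
$$Q:=\sum_{q=1}^n\int_0^{\Delta_q}\Big[\sum_Hw_HV_H+c_L^-(W_L-\delta)\Big]dy. \tag{14}$$

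When an open hill and a cell are fixed, we drop the superscripts $r$ and $H$, and write
$$B^-:=\max_{s\le p}B_s,\qquad B^+:=\max_{s\ge p}B_s,\qquad U:=(B^--B_p)+(B^+-F)^+ .$$
The next two lemmas show that the program is exact.

**Lemma 7** *Given a solution of (8)–(12), let $\tau_k:=\max_sB^k_s$ on the cells where $k$ is active, and $\tau_k:=0$ elsewhere. These are the passage times of a plan $Y$ with $R(Y)\le Q$.*

**Proof:** The functions $\tau_k$ are left-continuous. By (9), they are non-negative, and the lines of slope less than $p_k$ do not affect the maximum. So $\tau_k-p_kz$ is non-decreasing within each active cell. By (10), $\tau_k$ does not jump down between cells, and $\tau_k(Z)\le T$. This gives (P1), and (8) gives (P2).

By (7), $\tau_k\le W_k$. In view of (6), it remains to show that $\tau_r-\sigma_H\le V_H$ on each cell where $H$ is open.

Let $z$ lie in such a cell, with coordinate $y$, and let $z'\ge z$. If $z'$ is in the same cell, then $\tau_r(z')-p(z'-z)\ge B^+(y)$, because the slopes of $B^+$ are at least $p$. If $z'$ is in a later cell, then $\tau_r(z')-p(z'-z)\ge F(y)$, by repeated use of (11). Hence $\sigma_H\ge\min\{B^+,F\}$. Since $\tau_r=\max\{B^-,B^+\}$ and $B^\pm\ge B_p$,
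$$\tau_r-\sigma_H\le(B^--B^+)^++(B^+-F)^+\le U .$$
Finally, (7) gives $V_H\ge(B^--B_p)+\max_s\Gamma_s-F$. By (12), $\max_s\Gamma_s\ge\max\{B^+,F\}$. So $V_H\ge U$. □

**Lemma 8** *For every plan $Y$ there is a solution of (8)–(12) with $Q\le R(Y)$.*

**Proof:** On each cell, let the $B^k_s$ be the supporting lines of $\tau_k$. Define the $f_{H,q}$, backwards in $q$, by equality in (11). Let the $\Gamma_s$ be the supporting lines of $\max\{B^+,F\}$.

Constraint (8) follows from (P2), and (12) holds by construction. By (P1), $\beta_{k,q,s}$ equals the right limit $\tau_k(z_{q-1}+)$ for every $s\le p_k$. This gives (9). It also gives (10), since $\beta_{k,q,s}+s\Delta_q\le\tau_k(z_q)$.

Now (7) holds with equality. Hence $W_k\le\tau_k$. Also, for an open hill,
$$V_H=(B^--B_p)+\max_s\Gamma_s-F\le U .$$
By (6), it suffices to prove that $U\le\tau_r-\sigma_H$ at each point $z$ of the cell. Let $y$ be its coordinate.

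Unwinding (11) shows that $F(y)$ is the smaller of $T-p(Z-z)$ and $\inf_{z'>z_q}[\tau_r(z')-p(z'-z)]$. Since $\tau_r(Z)\le T$, we obtain $\sigma_H\le F$. Clearly also $\sigma_H\le\tau_r$.

Suppose first that $B^-(y)=B_p(y)$. Then, at this point,
$$U=(B^+-F)^+\le(\tau_r-F)^+\le\tau_r-\sigma_H .$$

Otherwise, $B_s(y)=B_p(y)+\varepsilon$ for some $s<p$ and $\varepsilon>0$. Concavity in the slope gives $B^+(y)=B_p(y)$. At all points of the cell up to $y$, we have $\tau_r\ge B_s\ge B_p+\varepsilon$. The infimum of $\tau_r-B_p$ over the cell is zero, so it must be approached to the right of $y$. Hence $\sigma_H(z)\le B_p(y)$. Therefore, at this point,
$$U=B^--\min\{B_p,F\}\le\tau_r-\sigma_H .\qquad\square$$

An algorithm is *strongly polynomial* if it uses a number of arithmetic operations and comparisons which is polynomial in the number of input values, and if on rational inputs all intermediate numbers have polynomial size. We use the following result of Végh [6].

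> Consider a network with $\nu$ arcs, prescribed node supplies, and non-negative arc flows $\phi_e$, which may have upper bounds. Let the arc costs be $\alpha_e\phi_e^2+h_e\phi_e$, with $\alpha_e\ge0$. If a minimum-cost flow exists, one can be found by a strongly polynomial algorithm in $O(\nu^4\log\nu)$ operations.

**Theorem 2** *Consider the flow shop of Section 2, with arbitrary non-negative costs, and a demand rate with $K$ changes whose final value lies in $(0,m)$.*

*(a) The optimal cost is the minimum of the convex function $Q$ subject to (8)–(12). If $Y$ is the plan which Lemma 7 assigns to a minimizer, then the control of the plan $\hat Y$ in (3) is optimal.*

*(b) This program is the dual of one minimum-cost flow problem with separable convex quadratic costs and $O(L^2(L+K))$ arcs.*

*(c) A piecewise constant optimal control, and its cost, can be computed exactly in strongly polynomial time. If $K=0$, the computed control can be taken to have the form in Theorem 1.*

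**Proof:** Lemmas 1, 3, 4, 7 and 8 give
$$\min J=\min C=\min R=\min Q ,$$
with all the minima attained. For a minimizer of $Q$, they give $C(\hat Y)\le R(Y)\le\min Q$. Convexity of $Q$ is clear from (13) and (14). This proves (a).

For (b), regard each variable as the potential $\pi_i$ of a node $i$, and add a reference node $o$ with $\pi_o=0$. Split (11) into two inequalities. Then every constraint has the form $\pi_j-\pi_i\le h$. Its indicator function is
$$\sup_{\phi\ge0}\,(\pi_j-\pi_i-h)\phi .$$

Each nonlinear term of $Q$ is a weighted integral of the positive part of the difference of two lines with distinct slopes. After replacing $y$ by $\Delta_q-y$ if necessary, it has the form
$$w\int_0^{\Delta_q}(\pi_j-\pi_i-h-\kappa y)^+dy=\max_{0\le\phi\le w\Delta_q}\Big[(\pi_j-\pi_i-h)\phi-\frac{\kappa}{2w}\phi^2\Big],$$
where $\kappa>0$ and $w>0$. (Terms of weight zero are dropped.) The rest of $Q$ is a constant plus a linear form $\sum_i\eta_i\pi_i$. Choose $\eta_o$ so that $\sum_i\eta_i=0$.

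Introduce an arc from $i$ to $j$ for each constraint, with cost $h\phi$ and no upper bound. Introduce one for each nonlinear term, with cost $h\phi+\kappa\phi^2/(2w)$ and upper bound $w\Delta_q$. Exchanging the minimum over $\pi$ with the maximum over $\phi$ gives the problem of minimizing the total arc cost, subject to a net outflow $\eta_i$ at each node $i$.

This exchange is valid. The function $Q$ is convex and differentiable, the constraints are linear, and the minimum is attained, so the Karush–Kuhn–Tucker conditions supply a saddle point. In particular, an optimal flow exists. Each of the $n$ cells contributes $O(L^2)$ arcs, which proves (b).

For (c), compute an optimal flow by Végh's algorithm. For an arc $e$ from $i$ to $j$, let $\chi_e$ be the derivative of its cost at this flow. By the saddle point property, the optimal potentials are the solutions of
$$\pi_j-\pi_i\le\chi_e\ \text{ if $\phi_e$ is below its upper bound},\qquad \pi_j-\pi_i\ge\chi_e\ \text{ if }\phi_e>0,$$
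with $\pi_o=0$. The Bellman–Ford algorithm finds such a solution.

Each $\tau_k$, and hence each $Y_k$, is then piecewise linear with $O(nL)$ pieces. Each $N_H$ is obtained by one backward sweep over the pieces of $Y_r$. Each $\hat Y_k$ is the lower envelope of at most $L+1$ such functions. These steps take polynomially many operations on numbers of polynomial size. If $K=0$, we replace $Y$ by the plan $E$ of Lemma 5 before applying (3), as in the proof of Theorem 1. □

## 7 Push Lines

Now let $b_0$ be an ordinary buffer, with initial level $x_0(0)\ge0$ and holding cost $c_0\ge0$. Material arrives there at a piecewise constant rate $\lambda(t)\ge0$, which changes at $t_1,\dots,t_K$. There is no demand, and material leaves the system on completing $M_{L-1}$. All buffer levels must stay non-negative, and the cost is $\int_0^\infty\sum_{i=0}^{L-1}c_ix_i\,dt$.

**Theorem 3** *Suppose the holding costs are arbitrary non-negative numbers, and the final arrival rate $\lambda$ satisfies $0\le\lambda<m$. Then a piecewise constant optimal control can be computed exactly, in strongly polynomial time, from one convex quadratic flow problem with $O(L^2(L+K))$ arcs.*

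**Proof:** Put $c_L^\pm:=0$, $x_L(0):=0$ and $\mu_L:=\mu_{L-1}$. Define
$$Y_{-1}(t):=a_0+x_0(0)+\int_0^t\lambda(v)\,dv,\qquad T:=t_K+1+\frac{Y_{-1}(t_K)}{m-\lambda},\qquad Z:=Y_{-1}(T).$$
The case $Z=0$ is trivial. Take $D\equiv Z$. Require plans also to satisfy $Y_0\le Y_{-1}$, and add $c_0(Y_{-1}-Y_0)$ to the integrand of $C$. After time $T$, all machines work at rate $\lambda$. Since $\Lambda\le Y_{-1}\le Z$, the truncation in Lemma 1 leaves $Y_{-1}$ unchanged, and that lemma holds as before.

Define hills with the actual cost $c_0$, put $c_{-1}:=0$, and allow the entry $l=-1$. Call a hill with this entry a *source hill*. Lemma 2 is unchanged. For a source hill put $N_H:=Y_{-1}$, and omit it from (3). Any hill which covers the exit $r$ of a source hill contains that hill, and is therefore itself a source hill. Thus $\hat Y_r=Y_r$, and the source hill is charged exactly its content. Also $\hat Y_0\le Y_0\le Y_{-1}$. So Lemma 4 holds.

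Let $\rho(z):=\min\{t:Y_{-1}(t)\ge z\}$. In (P2), the condition $\tau_L\ge\delta$ is replaced by $\tau_0\ge\rho$. In (6), a source hill has $\sigma_H=\rho$.

Form the cells using $Y_{-1}(t_j)$ in place of $D(t_j)$, so that $\rho=\rho_q+e_qy$ on cell $q$. Replace the second constraint in (8) by $\beta_{0,q,e_q}\ge\rho_q$ on the cells where $M_0$ is active. On the other cells $\rho=0$, and no constraint is needed. A source hill has no variables $f$ or $\gamma$, and contributes $V_H:=W_{r(H)}-\rho$.

We have $\tau_k\le W_k$ in Lemma 7 and $W_k\le\tau_k$ in Lemma 8, so both lemmas extend to these terms. The proof of Theorem 2 now applies. □

## 8 Concluding Remarks

We have shown that the pull flow shop, with arbitrary non-negative holding costs and piecewise constant demand ending at a positive rate below capacity, reduces to one quadratic flow problem and can be solved in strongly polynomial time. This settles, for flow shops, the question of unrestricted buffer costs raised in [1].

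The polynomial obtained from a general flow algorithm has high degree. Our network is very regular, and a direct algorithm should be much faster. We have proved a linear bound on the number of switches only for constant demand. For varying demand, Theorem 2 gives a polynomial bound.

Lemma 4 relies on unlimited buffers, and on each hill having a fixed bottleneck. It does not cover finite buffers, time-varying capacities, or machines shared among several buffers. The other two extensions proposed in [1], to many part-types and to general re-entrant lines, are not addressed here.
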